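\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\f}[1]{\mathsf{#1}}

\begin{document}
\title{When Do Suitable Forbidden Patterns Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a finite set of forbidden patterns \emph{adequate} for a rewrite system if, on ground terms, the restricted relation terminates and its normal forms are head-normal forms. We ask when adequate sets exist for orthogonal systems. For every strongly sequential system we compute, from the left-hand sides alone, patterns under which ground rewriting is head-normalizing and terminates on every productive term. So every productive strongly sequential system has an adequate set. For exhaustive constructor systems the construction takes polynomial time. We then show that strong sequentiality is the exact limit, in the following sense. Any exhaustive orthogonal set of constructor left-hand sides that is not strongly sequential can be completed, by right-hand sides and sequential auxiliary functions, to a productive system with no adequate set (provided every sort has a constructor). Among its productive completions, the existence of an adequate set is $\Sigma^0_3$-complete, hence strictly harder to decide than termination.
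\end{abstract}

\section{Introduction and Overview}

Gramlich and Schernhammer \cite{GS09} introduced forbidden patterns as a way of making a rewrite relation terminate without losing its head-normal forms. They gave a sufficient criterion for each of these two requirements and proposed the synthesis of patterns as future work. A later paper \cite{GS10} generates patterns during a termination proof. We study a question that comes before synthesis: \emph{for which systems is there any finite set of patterns that meets both requirements?} We call such a set \emph{adequate}.

\begin{example}\label{ex:first}
Consider the system
\[
f(0,0)\to 0\qquad f(0,1)\to 0\qquad f(1,y)\to 0\qquad a\to f(b,a)\qquad b\to 1 .
\]
Every ground term reduces to $0$ or $1$. Any restriction that computes these values must evaluate the second argument of $f$ in $f(0,a)$. To terminate, it must also stop the reduction $a\to f(b,a)\to f(b,f(b,a))\to\cdots$. Neither a replacement map nor the canonical patterns of \cite{GS09} can do both (Example \ref{ex:simple}). Patterns that inspect the first argument of $f$ can.
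\end{example}

The natural candidates for a general answer are the \emph{productive} orthogonal systems, in which every ground term unfolds to a finite or infinite constructor term. These are the lazy first-order programs that always produce their output. For them head-normal forms always exist and can be computed. It is not clear, however, that finitely many patterns can steer the computation. Patterns see only bounded parts of a term, and they can neither remember earlier steps nor recognize the root.

It turns out that the answer is governed by the strong sequentiality of Huet and L\'evy \cite{HL}. All our results concern ground terms of finite orthogonal systems.

\begin{itemize}
\item For every strongly sequential system, finitely many linear patterns define a head-normalizing relation that terminates on every productive term (Theorems \ref{thm:local} and \ref{thm:results}). The patterns depend only on the left-hand sides, and the system need not be a constructor system.
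\item For exhaustive strongly sequential constructor systems such patterns can be found in polynomial time. Termination under them is equivalent to productivity (Theorem \ref{thm:poly} and Corollary \ref{cor:prod}).
\item Let $L$ be any exhaustive orthogonal set of constructor left-hand sides that is not strongly sequential, over a signature in which every sort has a constructor. By choosing right-hand sides and adding sequential functions one obtains a productive system without an adequate set, even if non-linear patterns and above-patterns are admitted. For productive systems obtained in this way from $L$, the existence of an adequate set is $\Sigma^0_3$-complete (Theorem \ref{thm:dichotomy}).
\end{itemize}

The closest earlier result is due to Endrullis and Hendriks \cite{EH}, who characterize productivity of sequential constructor systems by context-sensitive termination of a \emph{transformed} system. Here the rules stay as they are.

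Section \ref{sec:prelim} fixes notation. Section \ref{sec:pos} constructs the patterns for strongly sequential systems, and Section \ref{sec:poly} gives the polynomial construction. Section \ref{sec:neg} treats the non-sequential case. Related work is discussed in Section \ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

We use standard notions of rewriting, cf.\ \cite{Terese}. Signatures $\F$ are finite and many-sorted. Rewrite systems $\R$ are finite and orthogonal, and $L$ denotes the set of left-hand sides. We fix a number $d\ge1$ that exceeds the length of every non-variable position in $L$. Roots of left-hand sides are \emph{defined}; all other symbols are \emph{constructors}. In a \emph{constructor system}, left-hand sides have no defined symbol below the root.

A term is a \emph{head-normal form} (hnf) if none of its reducts is a redex. A ground term is \emph{productive} if for every $n$ it has a reduct with only constructors at depths less than $n$. By confluence, reducts of productive terms are productive, and a productive term is a hnf exactly if its root is a constructor. In that case its arguments are productive as well. The system $\R$ is productive if all its ground terms are.

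A \emph{forbidden pattern} \cite{GS09} is a triple $\langle t,p,\lambda\rangle$ with $p\in Pos(t)$ and $\lambda\in\{h,b,a\}$. If $t$ matches $s|_v$, the pattern forbids in $s$ the position $v.p$ (for $h$), the positions strictly below $v.p$ (for $b$), or those strictly above $v.p$ (for $a$). Sets $\Pi$ of patterns are always finite. A position is \emph{allowed} if no pattern forbids it, and $\to_\Pi$ contracts allowed redexes. To \emph{block} $(t,p)$ means to include both $\langle t,p,h\rangle$ and $\langle t,p,b\rangle$. The \emph{height} of $\Pi$ is the greatest length of a position in its terms.

We often use two immediate facts. A pattern matched parallel to a position does not forbid it. If $q.p$ is allowed in $s$, then $p$ is allowed in $s|_q$ (\emph{extraction}, cf.\ \cite[Lemma 3]{GS10}).

\begin{definition}[adequate patterns]
A set $\Pi$ is \emph{adequate} for $\R$ if $\to_\Pi$ terminates on ground terms and every ground $\Pi$-normal form is a hnf.
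\end{definition}

We recall strong sequentiality from \cite{HL,KM}. An \emph{$\Omega$-term} is a ground term over $\F$ and fresh constants $\Omega,\bullet$ of each sort. We write $s\preceq t$ if $t$ arises from $s$ by replacing occurrences of $\Omega$. Two $\Omega$-terms are \emph{compatible} if they have a common upper bound. Linear terms are identified with $\Omega$-terms by reading their variables as $\Omega$.

A step $\to_\Omega$ replaces by $\Omega$ a subterm that is different from $\Omega$ and compatible with some $l\in L$. This relation is terminating and confluent. Its normal forms $\omega(t)$ satisfy
\[
\omega(s)\preceq\omega(t)\qquad\text{whenever } s\preceq t\text{ or } s\to_\R t .
\]
A term $t$ is \emph{soft} if $\omega(t)=\Omega$. Thus prefixes of soft terms are soft, and so is every ground term that is not a hnf. A redex-free soft term must contain $\Omega$.

A position $u$ of a $\bullet$-free term $t$ is an \emph{index} if $\bullet$ occurs in $\omega(t[\bullet]_u)$. It is an \emph{$\Omega$-index} if moreover $t|_u=\Omega$. We call $L$ and $\R$ \emph{strongly sequential} if every redex-free, $\bullet$-free $\Omega$-term containing $\Omega$ has an $\Omega$-index.

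\section{Patterns for Strongly Sequential Systems}\label{sec:pos}

We first list the properties that our patterns are meant to have.

\begin{definition}[demand-driven patterns]
A set $\Pi$ is \emph{demand-driven} if the following hold for every ground term $s$.
\begin{itemize}
\item[(D1)] The position of every allowed redex is an index of $s$.
\item[(D2)] If $s$ is soft, then it has an allowed redex.
\item[(D3)] No path from the root to an allowed redex contains $d$ consecutive constructors.
\end{itemize}
\end{definition}

Whether a position is an index can depend on subterms arbitrarily far from the path that leads to it. We will show that \emph{some} index can always be recognized from a bounded neighbourhood of its path.

A \emph{window} is a $\bullet$-free $\Omega$-term whose $\Omega$-positions are exactly its positions of length $2d$. Every ground term $s$ is matched by exactly one window, written $\lceil s\rceil$.

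\begin{definition}[window patterns]
The set $\Pi_L$ blocks all pairs $(t,p)$ of a window $t$ and a position $p\in Pos(t)$ such that
\begin{itemize}
\item[(E)] $1\le|p|\le d$ and $t[\bullet]_p$ is soft, or
\item[(C)] $|p|=d$ and all symbols of $t$ strictly above $p$ are constructors.
\end{itemize}
\end{definition}

This is a finite set of linear patterns, computable from $\F$ and $L$. To analyse it we record how a position disappears during $\Omega$-reduction.

\begin{lemma}[erasure]\label{lem:erase}
Let $t\to_\Omega^* t_1\to_\Omega t_2$ and $w\in Pos(t)$. Suppose that the last step, at position $v$ with $l\in L$, is the first step at or above $w$. Then $t|_v$ is soft and has a defined root. Moreover, either
\begin{enumerate}
\item $w=v.q$ for a non-variable position $q$ of $l$, and $t|_w\neq\bullet$, or
\item $v.p\le w$ for a variable position $p$ of $l$, and $t[r]_{w'}\to_\Omega^* t_2$ for all $w'$ with $v.p\le w'\le w$ and all $r$ of the right sort.
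\end{enumerate}
\end{lemma}
\begin{proof}
The earlier steps leave the symbols at and above $w$ unchanged. This gives the first claim and the case distinction, since $\bullet$ does not occur in $l$. In case 2, omit the earlier steps below $w'$. The remaining earlier steps are parallel to $w'$ and can be performed in $t[r]_{w'}$. The last step is still possible because $r$ lies at or below a variable of $l$.
\end{proof}

\begin{theorem}\label{thm:local}
If $L$ is strongly sequential, then $\Pi_L$ is demand-driven.
\end{theorem}
\begin{proof}
Property (D3) holds by (C).

For (D1), suppose that $u$ is not an index of $s$. Some $\Omega$-reduction of $s[\bullet]_u$ then has a first step at or above $u$, say at $v$. Apply Lemma \ref{lem:erase} to the induced reduction of the subterm at $v$. It yields a position $p$ with $v.p\le u$ and $1\le|p|\le d$ such that $(s|_v)[\bullet]_p$ is soft. The prefix $\lceil s|_v\rceil[\bullet]_p$ is soft too, so $u$ is forbidden by (E).

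For (D2), let $s$ be soft. Replacing its outermost redexes by $\Omega$ gives a soft, redex-free term $s_0$. Among the soft terms obtained from $s_0$ by replacing some subterms (possibly none) by $\bullet$, choose a term $t$ with the fewest symbols from $\F$. We claim:
\begin{quote}
$(*)$ For each position $w$ of $t$ carrying a symbol from $\F$ there is $v\le w$ with $|w|-|v|<d$ such that $t|_v$ is soft and has a defined root.
\end{quote}
Indeed, apply Lemma \ref{lem:erase} to $w$ and a reduction $t\to^*_\Omega\Omega$. In case 2 the term $t[\bullet]_w$ would be soft, against the choice of $t$. So case 1 holds, which gives $(*)$.

Let $t'$ be $t$ with every $\bullet$ replaced by $\Omega$. It is a prefix of both $t$ and $s_0$, hence soft and redex-free. By strong sequentiality it has an $\Omega$-index $u$. If $t|_u=\bullet$, then $t'[\bullet]_u\preceq t$ would be soft. Thus $t|_u=\Omega$, so $s|_u$ is a redex. We show that it is allowed. By $(*)$ there are no $d$ consecutive constructors above $u$, so (C) does not forbid it.

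Suppose that (E) forbids it. Then $\lceil s|_v\rceil[\bullet]_p$ is soft for some $v,p$ with $v.p\le u$ and $1\le|p|\le d$. Put $x=(t'|_v)[\bullet]_p$. By $(*)$, every symbol from $\F$ at depth $2d$ in $x$ belongs to a soft subterm of $t'|_v$ whose root has depth greater than $d$. Such a subterm is parallel to $p$, so it is also a subterm of $x$. Reducing these subterms to $\Omega$ gives
\[
x\to_\Omega^* x'\preceq\lceil s|_v\rceil[\bullet]_p .
\]
Hence $x$ is soft. By Lemma \ref{lem:erase} it stays soft when $\bullet$ is replaced by any term. In particular $(t'[\bullet]_u)|_v$ is soft, which contradicts the fact that $u$ is an index of $t'$.
\end{proof}

A redex in $s$ is \emph{root-needed} if every reduction from $s$ to a hnf contracts one of its residuals. We use two results of Middeldorp \cite{Mid} on orthogonal systems. First, a term that is not a hnf does not become one by steps below the root. Second, a term that reduces to a hnf admits no infinite reduction in which every step contracts a root-needed redex.

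\begin{theorem}\label{thm:results}
Let $\R$ be orthogonal, let $\Pi$ be demand-driven, and let $s$ be a ground term.
\begin{enumerate}
\item If $s$ is a $\Pi$-normal form, then it is a hnf.
\item If $s$ reduces to a hnf, then every maximal $\Pi$-reduction from $s$ contains a hnf.
\item If $s$ is productive, then every $\Pi$-reduction from $s$ is finite.
\end{enumerate}
In particular, $\Pi_L$ is adequate for every productive strongly sequential system with left-hand sides $L$.
\end{theorem}
\begin{proof}
Item 1 follows from (D2).

For item 2 we recall why a redex at an index $u$ of a non-hnf $t$ is root-needed, cf.\ \cite{Luc98}. There is no redex strictly above $u$: by orthogonality it would also be a redex of $t[\bullet]_u$, and an $\Omega$-step would erase $\bullet$. A step strictly below $u$ leaves a redex at $u$ and does not change $t[\bullet]_u$. A step parallel to $u$ is also a step of $t[\bullet]_u$ and can only increase $\omega(t[\bullet]_u)$. So $u$ remains an index and a redex position until it is contracted. No root step occurs before that, and hence no hnf is reached.

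By (D1), a $\Pi$-reduction from $s$ that contains no hnf therefore consists of root-needed steps. It is thus finite, and by item 1 it is not maximal.

For item 3, consider an infinite $\Pi$-reduction from $s$. By item 2 it reaches a term with a constructor at the root. Infinitely many of the later steps take place in one argument. This argument is productive, and by extraction the steps form an infinite $\Pi$-reduction of it. Repeating the argument $d$ times, we find a step of the original reduction below $d$ consecutive constructors. This contradicts (D3).
\end{proof}

The patterns $\Pi_L$ go beyond both classes studied in detail in \cite{GS09}, the simple patterns and the linear here-patterns. The next two examples show that this is unavoidable. Both systems are productive and strongly sequential.

\begin{example}\label{ex:simple}
A \emph{simple} pattern $\langle t,p,\lambda\rangle$ of \cite{GS09} has $\lambda\ne a$ and a linear term $t$ whose function symbols all lie at or above $p$. Canonical patterns and the patterns that encode replacement maps are simple. Suppose that a set of simple patterns is adequate for Example \ref{ex:first}. The term $f(0,f(0,\dots f(0,a)\dots))$ is not a hnf, so its only redex $a$ is allowed. Simple patterns see only the path to the redex. Hence $a$ is also allowed in $f(b,f(b,\dots f(b,a)\dots))$, and we obtain an infinite reduction.
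\end{example}

\begin{example}\label{ex:here}
Take a sort of numerals with constructors $0,\f s$, a sort with the single constructor $\f{ok}$, and the rules
\[
X(x)\to B(x,X(x))\qquad B(\f s(x),y)\to B(x,e(y))\qquad B(0,y)\to\f{ok}\qquad e(\f{ok})\to\f{ok}.
\]
Suppose that $\Pi$ is adequate, has height $k$, and contains no $b$-patterns. Let $z$ be reachable from $X(\f s^k(0))$ without the third rule, so that $\f{ok}$ does not occur in $z$. We show that $z$ has an allowed step by another rule, which contradicts termination.

If $z$ has no subterm $B(0,\cdot)$, any allowed step will do, and one exists since $z$ is not a hnf. Otherwise the innermost such subterm has the form $B(0,e^k(z'))$. The term $e^k(z')$ has an allowed redex, which lies in $z'$. A pattern matched in $z$ strictly above $e^k(z')$ does not reach $z'$. As it is not a $b$-pattern, it cannot forbid this redex.
\end{example}

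\section{Synthesis in Polynomial Time}\label{sec:poly}

The set $\Pi_L$ is very large. For constructor systems it can be replaced by a small one.

A \emph{call} is an $\Omega$-term with a defined root and only constructors and $\Omega$ below it. A constructor system, or its set $L$, is \emph{exhaustive} if every call is compatible with some $l\in L$. Then, by induction, every $\bullet$-free $\Omega$-term with a defined root is soft.

If every sort has a ground term, then every productive orthogonal system is an exhaustive constructor system. Otherwise there would be a proper subterm of a left-hand side with a defined root, or a call compatible with no left-hand side. Its ground instances would be hnfs with a defined root.

The following lemma is known in substance \cite{KM,HLM}. We include the short proof.

\begin{lemma}\label{lem:calls}
Let $L$ be an exhaustive set of constructor left-hand sides.
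\begin{enumerate}
\item Let $\pi\preceq t$ be a call with $\Omega$-index $q$. If the root of $t|_q$ is not a constructor and $u$ is an index of $t|_q$, then $q.u$ is an index of $t$.
\item $L$ is strongly sequential if and only if every call that is not a redex has an $\Omega$-index.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Consider the first step at or above $q.u$ in an $\Omega$-reduction of $t[\bullet]_{q.u}$. It cannot be at or below $q$, nor at a constructor. So it is a root step, say with $l$. At that moment $q$ carries a defined symbol or $\bullet$, so $l$ has a variable at or above $q$. Then $l$ is compatible with $\pi[\bullet]_q$, a contradiction.

2. A call that is not a redex is soft and redex-free, so the condition is necessary. For the converse we use induction on a redex-free $t\neq\Omega$ containing $\Omega$. If its root is a constructor, take an $\Omega$-index of an argument. Otherwise let $\pi$ be the largest call with $\pi\preceq t$, and let $q$ be an $\Omega$-index of $\pi$. The term $t|_q$ is $\Omega$ or has a defined root. It is thus soft and redex-free, so it contains $\Omega$ and has an $\Omega$-index. Now apply item 1.
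\end{proof}

Let $L$ be strongly sequential as well. For each defined symbol $g$ we build a definitional tree in the sense of Antoy \cite{Antoy}. Its root is $g(\Omega,\dots,\Omega)$. At a node $\pi$ that is not a redex we choose an $\Omega$-index $q_\pi$. The children of $\pi$ are the calls $\pi[c(\Omega,\dots,\Omega)]_{q_\pi}$ for all constructors $c$ of the right sort.

A \emph{chain} of length $|p|$ is a pair $(t,p)$ such that the proper prefixes of $p$ carry constructors in $t$ and all other positions of $t$ carry $\Omega$. It is \emph{demanded} if $p=\epsilon$, or if $t\preceq l|_v$ for some $l\in L$ and $v$ such that $v.p$ is a non-variable position of $l$.

\begin{definition}[tree patterns]
The set $\Pi'_L$ is obtained as follows.
\begin{enumerate}
\item Include $\langle l,\epsilon,b\rangle$ for each $l\in L$.
\item Block $(\pi[g(\Omega,\dots,\Omega)]_{q_\pi},q)$ for each node $\pi$ that is not a redex, each defined $g$ of the right sort, and each $\Omega$-position $q\neq q_\pi$ of $\pi$.
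\item Block each chain that is not demanded and extends a demanded chain by one constructor at the bottom.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:poly}
For an exhaustive, strongly sequential, orthogonal constructor system, $\Pi'_L$ is demand-driven and can be computed in polynomial time.
\end{theorem}
\begin{proof}
An $\Omega$-position of a call is an index exactly if every compatible $l\in L$ has a function symbol there. So indices are easy to find, and by induction each node is a prefix of every left-hand side compatible with it. Each node is compatible with some $l$, and the nodes compatible with a given $l$ lie on one branch. Hence the number of nodes is at most the total size of $L$. The number of demanded chains is at most quadratic in the size of the input. The time bound follows.

A chain of length $d$ is not demanded, so its shortest initial part that is not demanded is blocked. This gives (D3).

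We prove (D1) and (D2) by induction on $s$. If the root is a constructor, then $s$ is not soft, and (D1) follows by extraction. If $s$ is a redex, then the root is its only allowed position. In the remaining case, the nodes that match $s$ form a path in the tree. It ends in a node $\pi$ for which $s|_{q_\pi}$ has a defined root. By clause 2, every allowed redex lies at or below $q_\pi$. Extraction, the induction hypothesis and Lemma \ref{lem:calls}(1) now give (D1).

For (D2), the soft term $s|_{q_\pi}$ has an allowed redex at some $u$. A pattern that forbids $q_\pi.u$ in $s$ must be matched strictly above $q_\pi$. No pattern of clause 1 matches there. Those of clause 2 that match belong to $\pi$ and mark positions parallel to $q_\pi$. A chain matched there along the path ends at or above $q_\pi$. It is therefore demanded, as witnessed by any $l$ compatible with $\pi$. Thus $q_\pi.u$ is allowed.
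\end{proof}

\begin{corollary}\label{cor:prod}
An exhaustive, strongly sequential, orthogonal constructor system is productive if and only if it is ground terminating under $\Pi'_L$.
\end{corollary}
\begin{proof}
One direction is Theorem \ref{thm:results}. For the other, every ground $\Pi'_L$-normal form has a constructor at the root by (D2). So every ground term has a reduct with a constructor at the root, and we can continue with its arguments.
\end{proof}

\begin{example}
In Example \ref{ex:first}, clause 2 blocks the second argument in $f(a,y)$, $f(b,y)$ and $f(f(x_1,x_2),y)$, and clause 1 forbids it in $f(1,y)$. The only maximal reduction from $a$ is $a\to f(b,a)\to f(1,a)\to0$.

The running example of \cite{GS09} has the rules $\f{inf}(x)\to x:\f{inf}(\f s(x))$ and $\f{2nd}(x:(y:z))\to y$. Over numerals and infinite streams, its only non-empty demanded chain is $(x:y,\,2)$. Hence clause 3 blocks $(x:(y:z),\,2.2)$, which subsumes the pattern chosen by hand in \cite{GS09}.
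\end{example}

\section{Beyond Strong Sequentiality}\label{sec:neg}

Strong sequentiality is a property of left-hand sides. To obtain a converse we fix the left-hand sides and vary the rest of the program.

\begin{definition}[sequential extension]
Let $L$ be an exhaustive orthogonal set of constructor left-hand sides over $\F$. A \emph{sequential extension} of $L$ is an exhaustive orthogonal constructor system over a signature containing $\F$ such that
\begin{itemize}
\item the sorts of $\F$ receive no new constructors,
\item the left-hand sides with root in $\F$ are exactly those of $L$, and
\item every call with a new root is a redex or has an $\Omega$-index.
\end{itemize}
\end{definition}

Until Theorem \ref{thm:dichotomy}, let $L$ be such a set that is not strongly sequential, and assume that every sort of $\F$ has a constructor. By Lemma \ref{lem:calls} there is a call $C$ that is not a redex and has no $\Omega$-index. We regard it as a context with holes at its $\Omega$-positions $q_1,\dots,q_n$.

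For each $i$ choose $l_i\in L$ compatible with $C[\bullet]_{q_i}$. Let $p_{ij}$ be $l_i|_{q_j}$ if this position exists in $l_i$, and a fresh variable otherwise. Each $p_{ij}$ is a constructor term, and $p_{ii}$ is a variable. If every $t_j$ is an instance of $p_{ij}$, then $C[t_1,\dots,t_n]$ is an instance of $l_i$.

\begin{example}
The left-hand sides of Berry's function,
\[
F(x,0,1),\quad F(1,x,0),\quad F(0,1,x),\quad F(0,0,0),\quad F(1,1,1),
\]
are orthogonal and exhaustive over $\{0,1\}$. We may take $C=F(\Omega,\Omega,\Omega)$ and let $l_1,l_2,l_3$ be the first three terms.
\end{example}

The idea is to put a recursive call into hole $i$ and computations that produce a match of $l_i$ into the other holes. The recursive call is then never needed. We hide the contents of all holes under $m$ unary symbols, so that small patterns must choose a hole before they can see $i$. The recursion stops if a given machine halts on $m$.

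Let $W\subseteq\mathbb N$ be the halting set of a Turing machine. Let $\chi$ be a primitive recursive function with $\chi(m,\tau)\neq0$ exactly if the machine halts on $m$ within $\tau$ steps.

\begin{definition}[the system $\R_W$]
Add three new sorts with the following constructors, where $1\le i,j\le n$:
\begin{itemize}
\item $Nat$, with $0$ and $\f s$;
\item $Tag$, with constants $\f{tag}_i$;
\item $Code$, with constants $\f{val}_{ij}$ for $i\neq j$, and with $\f{rec}_i\colon Nat,Nat\to Code$ and $\f w\colon Code\to Code$.
\end{itemize}
Take the usual terminating rules of a primitive recursive definition of $\chi$ over $Nat$, with main symbol $\f{halt}$. For each sort $\sigma$ of $\F$ choose a constructor $c$ of that sort and add a constant $\f{any}_\sigma$ with the rule $\f{any}_\sigma\to c(\f{any},\dots,\f{any})$. We omit the sort indices. Let $v_{ij}$ be $p_{ij}$ with all variables replaced by $\f{any}$. Write $\kappa^i(x,y)$ for the $n$-tuple with $\f{rec}_i(x,y)$ in place $i$ and $\f{val}_{ij}$ in each place $j\ne i$. The remaining rules are
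\begin{align*}
l&\to\f{any}\quad(l\in L) & \f{ev}(\f w(z))&\to\f e(\f{ev}(z))\\
\f{out}(c(\vec x))&\to\f{tag}_1 & \f{ev}(\f{val}_{ij})&\to\f{tag}_i\\
\f{in}_j(\f{tag}_i)&\to v_{ij} & \f{ev}(\f{rec}_i(x,y))&\to\f{test}_i(\f{halt}(x,y),x,y)\\
\f e(\f{tag}_i)&\to\f{tag}_i & \f{test}_i(\f s(x'),x,y)&\to\f{tag}_1
\end{align*}
where $c$ ranges over the constructors of the sort of $C$, and
\begin{align*}
\f{test}_i(0,x,y)&\to\f{build}(x,\kappa^i(x,\f s(y)))\\
\f{build}(\f s(x),z_1,\dots,z_n)&\to\f{build}(x,\f w(z_1),\dots,\f w(z_n))\\
\f{build}(0,z_1,\dots,z_n)&\to\f{out}(C[\f{in}_1(\f{ev}(z_1)),\dots,\f{in}_n(\f{ev}(z_n))]).
\end{align*}
\end{definition}

Ground terms of sorts $Nat$ and $Code$ terminate under unrestricted rewriting, and their normal forms are constructor terms. We identify numbers with numerals. The \emph{value} of a ground term of sort $Nat$ is its normal form.

\begin{lemma}\label{lem:prod}
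$\R_W$ is a productive sequential extension of $L$.
\end{lemma}
\begin{proof}
Each new defined symbol has either one rule with variable arguments or one rule for each constructor in its first argument. So $\R_W$ is a sequential extension.

The terms $\f{any}$ and $v_{ij}$ are productive. Applying a constructor, a defined symbol of $\F$, or one of $\f{out},\f{in}_j,\f e$ to productive arguments gives a productive term, by exhaustiveness.

A ground term $\f{build}(M,\kappa^i(M',T))$ reduces to $\f{out}(C[t_1,\dots,t_n])$ with $t_j\to^*v_{ij}$ for all $j\neq i$. Hence it reduces to $\f{out}(\f{any})$ and then to $\f{tag}_1$. So all ground terms $\f{test}_i(\dots)$ and $\f{ev}(\f{rec}_i(\dots))$ reduce to $\f{tag}_1$. By induction on the number of symbols $\f w$, every ground term $\f{ev}(\kappa)$ reduces to a tag. It follows that every ground term with root $\f{build}$ is productive. Structural induction finishes the proof.
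\end{proof}

Thus the ground hnfs of $\R_W$ are exactly the ground terms with a constructor at the root.

\begin{lemma}\label{lem:lower}
Let $k\ge1$. If some $m>2k$ is not in $W$, then $\R_W$ has no adequate set of height at most $k$.
\end{lemma}
\begin{proof}
Suppose that $\Pi$ is such a set. Then every ground term with a defined root has an allowed redex. We construct an infinite $\Pi$-reduction. For $\vec a\in\{0,\dots,k\}^n$ and a tuple $\kappa=(\kappa_1,\dots,\kappa_n)$ of the form $\kappa^i(m,\tau)$ with $\tau\in\mathbb N$, put
\[
H(\vec a,\kappa)=\f e^m(\f{out}(C[t_1,\dots,t_n])),\qquad
t_j=\f{in}_j(\f e^{a_j}(\f{ev}(\f w^{m-a_j}(\kappa_j)))).
\]
Since $C$ is not a redex and each $t_j$ has a defined root, the redexes of this term are exactly its $n$ subterms with root $\f{ev}$.

\medskip\noindent\emph{Step 1: whether the $j$-th redex is allowed does not depend on $\kappa$.}
A pattern matched at or below this redex cannot forbid it. Otherwise the redex, taken by itself, would be a $\Pi$-normal form.

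Consider a pattern matched strictly above it. Since $m-a_j>k$ and $m>k$, the positions of the pattern do not reach any of $\kappa_1,\dots,\kappa_n$. So the symbols at these positions do not depend on $\kappa$. The root symbol of each of $\kappa_1,\dots,\kappa_n$ occurs only once in the whole term. Thus a comparison required by a repeated variable fails whenever one of the two subterms contains a component of $\kappa$. All other comparisons are independent of $\kappa$.

\medskip\noindent\emph{Step 2: choosing the hole.}
Start with $\vec a=\vec 0$ and repeatedly pick an allowed redex, say the $j$-th. If $a_j<k$, contract it, which increases $a_j$ by one. If $a_j=k$, stop. By Step 1 this yields $\vec a$ and $i$ with $a_i=k$ such that, for \emph{every} $\kappa$, we have $H(\vec0,\kappa)\to_\Pi^*H(\vec a,\kappa)$ and the $i$-th redex of $H(\vec a,\kappa)$ is allowed. We fix these $\vec a$ and $i$, and put the recursive call into hole $i$. Let
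\[
Y_\tau=\f e^k(\f{ev}(\f w^{m-k}(\f{rec}_i(m,\tau)))),
\]
and let $D$ be the context with $D[Y_\tau]=H(\vec a,\kappa^i(m,\tau))$. It does not depend on $\tau$ and contains no subterm of sort $Nat$.

\medskip\noindent\emph{Step 3: lifting steps through $D$.}
Call a $\Pi$-step $\f e^k(y)\to_\Pi\f e^k(y')$ \emph{deep} if it contracts a redex of $y$ and $y$ contains a subterm of sort $Nat$. We claim that if $z\to_\Pi z'$ is deep, then $D[z]\to D[z']$ is a deep $\Pi$-step. As $D$ begins with $\f e^k$, we need only show that the step is allowed.

Let $z=\f e^k(y)$. A pattern that forbids the step in $D[z]$ is matched strictly above $z$, so its positions do not reach $y$. It must therefore be a $b$-pattern that marks a position strictly above $y$. The symbols it sees are the same in $D[z]$ and in $D[Y_0]$. The subterms at its positions above $y$ contain a term of sort $Nat$, and the subterms at its other positions do not. So a repeated variable can occur only at the latter positions, where $D[z]$ and $D[Y_0]$ have the same subterms. Hence the pattern also matches in $D[Y_0]$ and forbids the $i$-th redex there. This contradicts Step 2.

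\medskip\noindent\emph{Step 4: the loop.}
We have $\chi(m,\tau)=0$ for all $\tau$. Therefore every maximal $\R_W$-reduction from $Y_\tau$ begins with
\begin{align*}
Y_\tau&\to^*\f e^m(\f{ev}(\f{rec}_i(m,\tau)))\to\f e^m(\f{test}_i(\f{halt}(m,\tau),m,\tau))
\to^*\f e^m(\f{test}_i(0,m,\tau))\\
&\to\f e^m(\f{build}(m,\kappa^i(m,\tau+1)))\to^*H(\vec0,\kappa^i(m,\tau+1)).
\end{align*}
The only freedom lies in the order in which $\f{halt}(m,\tau)$ is evaluated. All terms on the way have a defined root, so some reduction of this form is a $\Pi$-reduction. Step 2 extends it to $Y_\tau\to_\Pi^+D[Y_{\tau+1}]$, and all its steps are deep. By Step 3,
\[
Y_0\to_\Pi^+D[Y_1]\to_\Pi^+D[D[Y_2]]\to_\Pi^+\cdots.\qedhere
\]
\end{proof}

Finitely many values of $m$, on the other hand, can be handled one by one.

\begin{lemma}\label{lem:upper}
If $W$ is cofinite, then $\R_W$ has an adequate set.
\end{lemma}
\begin{proof}
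Let $W$ contain all $m\ge N$. Take $d$ greater than the lengths of all positions in $C$ and in the left-hand sides of $\R_W$. Let $\Pi$ block all chains of length $d$. In addition, for all $i$ and all $m<N$, let it contain the \emph{guards} $\langle C[t_1,\dots,t_n],q_i,b\rangle$ in which
\begin{itemize}
\item $t_i=\f{in}_i(\f{ev}(\f w^m(\f{rec}_i(x,y))))$, and
\item for $j\neq i$, the term $t_j$ is either $p_{ij}$ or a reduct of $\f{in}_j(\f{ev}(\f w^m(\f{val}_{ij})))$ with root $\f{in}_j$.
\end{itemize}
There are finitely many such reducts, the term itself included. Each has exactly one redex, with only defined symbols above it.

\medskip\noindent\emph{Normal forms.}
We show by induction that every ground term $s$ with a defined root has an allowed redex. The root is never forbidden, so assume that $s$ is not a redex.

Suppose first that a guard matches at the root. Since $l_i$ does not match, the guard has some $t_j$ with $j\neq i$ and root $\f{in}_j$. The path to the redex in $t_j$ contains fewer than $d$ constructors. On this path guards can match only at the root, and they mark only holes that contain a $\f{rec}$-symbol. So this redex is allowed.

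Suppose now that no guard matches at the root. By exhaustiveness, $s$ has a defined symbol at some $q$ with $0<|q|<d$ and only constructors strictly between the root and $q$. By induction $s|_q$ has an allowed redex. No guard matches strictly above $q$, and a chain of length $d$ along the path that starts above $q$ would have to include $q$. So the redex is allowed in $s$.

\medskip\noindent\emph{Termination.}
Here ``terminating'' refers to $\to_\Pi$, and all terms are ground. Terms built from constructors and $\f{any}$ are terminating, because only positions of length less than $d$ are rewritten, each at most once. Next we have:
\begin{quote}
$(\dagger)$ A term with terminating arguments is terminating if its root is a constructor, a symbol of $\F$, or one of $\f{out},\f{in}_j,\f e$.
\end{quote}
Indeed, by extraction an infinite reduction would contain a root step. The result of that step is $\f{any}$, some $v_{ij}$, or a tag.

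Call a term $\kappa$ of sort $Code$ \emph{good} if $\f{ev}(\kappa')$ is terminating for all its $\R_W$-reducts $\kappa'$. Each $\f{val}_{ij}$ is good. If $\kappa$ is good, then so is $\f w(\kappa)$, by $(\dagger)$.

An infinite reduction from $\f{build}(M,\kappa_1,\dots,\kappa_n)$, where $M$ has value $m$, must reach
\begin{equation}\label{eq:built}
\f{out}(C[\f{in}_1(\f{ev}(\f w^m(\kappa_1'))),\dots,\f{in}_n(\f{ev}(\f w^m(\kappa_n')))])
\end{equation}
with each $\kappa_j'$ a reduct of $\kappa_j$. This is impossible in two cases.
\begin{enumerate}
\item[(a)] All $\kappa_j$ are good. Then \eqref{eq:built} is terminating by $(\dagger)$.
\item[(b)] $m<N$ and $(\kappa_1,\dots,\kappa_n)=\kappa^i(M',T)$ for some $i,M',T$. Until the root of $C$ is contracted, some guard matches there, and so hole $i$ is not rewritten. The other holes are terminating, and contracting the root of $C$ gives $\f{any}$. So the argument of $\f{out}$ is terminating, and $(\dagger)$ applies.
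\end{enumerate}

Let $M,T$ have values $m,\tau$. An infinite reduction from $\f{ev}(\f{rec}_i(M,T))$ requires $\chi(m,\tau)=0$. It reaches a term $\f{build}(M_1,\kappa^i(M_2,T'))$ in which $M_1,M_2$ have value $m$ and $T'$ has value $\tau+1$. For $m<N$, case (b) shows that $\f{rec}_i(M,T)$ is good. For $m\ge N$ it is good for all large $\tau$, since then $\chi(m,\tau)\ne0$. By (a) and downward induction it is good for all $\tau$.

Hence all codes are good. So all terms with root $\f{ev}$ or $\f{build}$ are terminating, and therefore also those with root $\f{test}_i$. Structural induction and $(\dagger)$ complete the proof.
\end{proof}

\begin{theorem}[dichotomy]\label{thm:dichotomy}
Let $L$ be an exhaustive orthogonal set of constructor left-hand sides over a signature in which every sort has a constructor.
\begin{enumerate}
\item If $L$ is strongly sequential, then every productive sequential extension of $L$ has an adequate set, computable in polynomial time.
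\item Otherwise, some productive sequential extension of $L$ has no adequate set. Moreover, the set of productive sequential extensions of $L$ that have one is $\Sigma^0_3$-complete. Hardness holds even if the input is promised to be productive.
\end{enumerate}
\end{theorem}
\begin{proof}
1. A call with root in $\F$ contains only symbols of $\F$ and $\Omega$. So the extension is strongly sequential by Lemma \ref{lem:calls}, and Theorems \ref{thm:results} and \ref{thm:poly} apply.

2. By Lemmata \ref{lem:prod}--\ref{lem:upper}, $\R_W$ is always a productive sequential extension, and it has an adequate set exactly if $W$ is cofinite. Taking $W=\emptyset$ gives the first claim. The system $\R_W$ is computable from the machine, and cofiniteness of halting sets is $\Sigma^0_3$-complete \cite[Ch.~IV]{Soare}. This gives hardness.

For membership, fix $\Pi$. As $\to_\Pi$ is computable and finitely branching, ground termination says that for every ground term there is a bound on the length of its $\Pi$-reductions. This is a $\Pi^0_2$ condition. That no ground $\Pi$-normal form reduces to a redex is $\Pi^0_1$. So adequacy is $\Pi^0_2$, and the existence of an adequate set is $\Sigma^0_3$. Finally, productivity is $\Pi^0_2$, and being a sequential extension of $L$ is decidable, since only calls of height at most $d$ need to be checked.
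\end{proof}

\begin{corollary}
For productive orthogonal constructor systems, the existence of an adequate set cannot be decided even with an oracle for termination. When an adequate set exists, its least height is not bounded by any total computable function of the system.
\end{corollary}
\begin{proof}
Termination is $\Pi^0_2$, cf.\ \cite{EGSZ}, and no $\Pi^0_2$ oracle decides a $\Sigma^0_3$-complete set. A computable bound would leave finitely many candidate sets up to renaming of variables, so the problem would be $\Pi^0_2$.
\end{proof}

\section{Conclusion and Related Work}\label{sec:concl}

For productive strongly sequential systems, adequate patterns always exist and can be read off the left-hand sides, with no search and no termination proof. One non-sequential function in an otherwise sequential productive program is enough to make their existence $\Sigma^0_3$-complete.

The synthesis method of \cite{GS10} derives patterns from a dependency pair analysis and is not confined to orthogonal systems. To our knowledge, the question of when adequate patterns exist has not been studied before. Examples \ref{ex:simple} and \ref{ex:here} show that a method which succeeds on all productive strongly sequential systems must generate non-simple patterns as well as below-patterns.

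Zantema and Raffelsieper \cite{ZR} use context-sensitive termination as a sufficient condition for productivity. Lucas \cite{Luc15} extends this to canonical replacement maps and proves a converse for certain strongly compatible systems. Endrullis and Hendriks \cite{EH} obtain an equivalence for sequential constructor systems by transforming the rules. (Our productivity is called constructor normalization in \cite{EH,Luc15}.) Corollary \ref{cor:prod} is the counterpart of their result for unchanged rules, and its use of definitional trees follows Antoy \cite{Antoy}. Theorems \ref{thm:local} and \ref{thm:results} also apply to non-constructor systems and to single productive terms of systems that are not productive. Theorem \ref{thm:dichotomy} shows that the sequentiality assumption cannot be relaxed for any exhaustive set of constructor left-hand sides of the kind considered there.

The notions of index and softness, and the view of a soft term as being assembled from parts of left-hand sides, come from \cite{HL,KM}. Comon \cite{Comon} showed that indices can be recognized by tree automata. Theorem \ref{thm:local} adds that in a soft term some index can be found by tests of bounded size along its path, with no state passed between the tests.

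The negative result is not explained by a lack of computable strategies. Kennaway \cite{Ken} and Antoy and Middeldorp \cite{AM} give computable normalizing one-step strategies for all orthogonal systems. Lemma \ref{lem:lower} instead exploits the bounded view of forbidden patterns.

We have not treated open terms or overlapping rules. We also do not know how large demand-driven sets must be for strongly sequential systems that are not constructor systems.

\end{document}
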